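# The Key-Theorem, Inclusion Laws, and Their Decision Problem, for Closed Convex Cones in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary:** We study inclusions $S\subset AT^+$ in finite-dimensional spaces, where $A$ is linear and $S,T$ are formed from variable closed convex cones and their polars by products, linear images, inverse images and closures. If such an inclusion is false, then a counterexample can be built from any prescribed non-polyhedral closed convex cone by products, inverse images and polars. If it is written with rational coefficients and without reference to the dimension, then an algorithm decides whether it is true in all finite dimensions.

## 1. Introduction

Tucker's key-theorem was carried over to closed convex cones $P,Q\subset\mathbb R^n$ by Lehmann and Oettli [1] (see also [2]). They show that the system

$$x\in P\cap Q,\qquad \xi\in P^-\cap Q^+,\qquad x+\xi\in(Q+Q^+)^o \tag{1}$$

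is solvable if $Q-P$ is closed. With or without this assumption, a separation argument shows that the solvability of (1) is equivalent to

$$Q^-\cap(-Q)\cap\overline{P^++Q^+}\cap\overline{Q-P}=\{0\}. \tag{2}$$

The proof in [1] establishes (2) for all $P,Q$ once the second closure bar is removed. As it stands, (2) is true for polyhedral cones and false in general.

Infinitely many formulas of this kind can be written with the operations listed in [1, Section 2]. We call them laws; the precise definition is in Section 2. Two questions suggest themselves. Can one decide which laws are true for all closed convex cones? And can a false law be saved by admitting only well-behaved non-polyhedral cones, say semialgebraic cones or those of second-order cone programming?

We answer both questions for finite-dimensional spaces. A class of closed convex cones which is stable under products, inverse images and polars, and which has one non-polyhedral member, obeys only those laws which all closed convex cones obey (Theorem 3). For laws written with rational coefficients and without reference to the dimension, validity is decidable, and a false law fails below an explicit dimension. If there are no variable matrices and the nesting of closure bars is bounded, the decision problem is polynomial-time Turing equivalent to semidefinite feasibility (Theorem 4). Laws include all identities in intersection, closed sum, negative and polar, and also the assertion that a linear image of a cone so formed is always closed. We do not treat implications between inclusions.

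The closest earlier result on the second question is Mirkil's theorem [3]: every non-polyhedral closed cone has some non-closed linear image. We show that this one defect reproduces the failure of every false law. The first question has been settled for linear subspaces, where a counterexample is determined by finitely many vectors [4], [5]. We take over the idea of collecting such vectors. For cones, however, each closure calls for an infinite and possibly unbounded sequence, and the main task is to replace nested families of sequences by finite data. Lattice identities for convex sets are studied in [6], and rules for closed cones with polarity in [7]. We know of no earlier decision procedure for the laws considered here.

## 2. Prerequisites

All spaces are finite-dimensional and Euclidean, and all cones are nonvoid and convex. As in [1] we write $Q^+=\{\xi\mid \xi^Tx\ge0\ \forall x\in Q\}$, $Q^-=-Q^+$, $A^{-1}Q=\{x\mid Ax\in Q\}$, and $Q^o$ for the interior.

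**i)** We have $Q^{++}=\overline Q$, $(P\times Q)^+=P^+\times Q^+$ and $(AQ)^+=(A^T)^{-1}Q^+$. For closed $Q$ we have $(A^{-1}Q)^+=\overline{A^TQ^+}$.

**ii)** A closed cone all of whose linear images are closed is polyhedral (Mirkil [3]).

**iii)** A nonvoid class $\mathcal K$ of closed cones, in spaces of arbitrary dimension, is *stable* if $P,Q\in\mathcal K$ implies $P\times Q\in\mathcal K$, $Q^+\in\mathcal K$, and $A^{-1}Q\in\mathcal K$ for all linear $A$.

By i), such a class contains all subspaces, and it contains intersections, closures of linear images and closures of sums of its members. If some $C\in\mathcal K$ is not a subspace, choose $u\in C$ with $-u\notin C$. Then $\mathbb R_+=\{\lambda\mid\lambda u\in C\}\in\mathcal K$, so $\mathcal K$ contains all polyhedral cones.

**iv)** Let $Q_1,Q_2,\dots$ be letters, each standing for an arbitrary closed cone in a given space. An *expression* is formed from the $Q_i$, the $Q_i^+$, whole spaces and $\{0\}$ by finitely many operations

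$$S\times T,\qquad AS,\qquad A^{-1}S,\qquad \overline S,$$

with given linear transformations $A$. We regard $S+T$ as an image, and $S\cap T$ and $-S$ as inverse images. An expression is *closed* if every image in it stands directly under a bar. By i) the polar of a closed expression can again be written as a closed expression.

**v)** A *law* is an inclusion

$$S\subset AT^+, \tag{3}$$

where $S,T$ are arbitrary expressions and $A$ is linear. It *holds in* $\mathcal K$ if it is true for every choice of the letters from $\mathcal K$. If $U$ is a closed expression, we may take $T=U^+$. Thus $S\subset U$, $S=\{0\}$ and $\overline{AU}\subset AU$ are laws.

**vi)** We have $x\notin AT^+$ if and only if $(0,-1)\in\overline{Z_x}$, where

$$Z_x=\{(\eta-A^Ty,\ x^Ty)\mid \eta\in T,\ y\text{ arbitrary}\}.$$

Indeed $Z_x^+=\{(u,\lambda)\mid u\in T^+,\ Au=\lambda x\}$, and both statements say that $\lambda\le0$ on $Z_x^+$.

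**vii)** A *system* is a finite tree with root $\omega$ and the following data. Each node $a$ has an unknown $w_a$ in a space $E_a$, and finitely many conditions of the forms

$$Bw_a=0,\qquad Bw_a\in Q_i,\qquad Bw_a\in Q_i^+$$

with linear $B$. Each child $c$ of $a$ has linear transformations $F_c,G_c$ from $E_a,E_c$ into a common space. Given a choice of the letters, we define cones $X_a\subset E_a$, beginning at the leaves: $X_a$ consists of all $w$ which satisfy the conditions at $a$ and

$$F_cw\in\overline{G_cX_c}\quad\text{for every child }c\text{ of }a.$$

Every expression $S$ has a system with $S=HX_\omega$ for all choices of the letters, where $H$ selects a subvector. For the initial expressions one node suffices. For a product we merge the two roots. For $AS$ or $A^{-1}S$ we adjoin a subvector $z$ to the root unknown, with the equation $z=AHw$ or $Az=Hw$. For $\overline S$ we add a new root, with $F=I$ and $G=H$. The height of the tree is the greatest number of nested bars.

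To a law (3) and a vector $x$ we assign a system $\Sigma_x$. Take the systems of $S$ and $T$, and make the root of the latter a child $c$ of the root of the former. Enlarge $w_c$ by a subvector $y$ and $w_\omega$ by a subvector $z$. Put

$$F_cw_\omega=z,\qquad G_cw_c=(\eta-A^Ty,\ x^Ty),$$

where $\eta$ is the subvector of $w_c$ which represents $T$. By vi), for every choice of the letters,

$$x\in S\setminus AT^+\iff X_\omega\text{ contains a vector }w\text{ with }Hw=x,\ z=(0,-1). \tag{4}$$

**viii)** Let $(y_\nu)$ be a sequence in a space $V$ of dimension $n$. After passing to a subsequence, there are $v_{-n},\dots,v_n\in V$ such that every linear function $\lambda$ on $V$ has the following properties.

(a) For large $\nu$, $\lambda(y_\nu)$ has the sign of $\lambda(v_k)$, where $k$ is the greatest index with $\lambda(v_k)\ne0$. If there is no such index, then $\lambda(y_\nu)=0$.

(b) If $\lambda(y_\nu)$ has a finite limit, then this limit is $\lambda(v_0)$, and $\lambda(v_k)=0$ for $k>0$.

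This decomposition is known (compare [8], [9]); we recall the argument. Along a subsequence we can write

$$y_\nu=\sum_{j=1}^q\rho_{j\nu}z_j,\qquad \rho_{j\nu}>0,\qquad \rho_{j+1,\nu}/\rho_{j\nu}\to0,$$

with orthonormal $z_j$. If $y_\nu=0$ infinitely often, take $q=0$. Otherwise let $y_\nu/\|y_\nu\|\to z_1$, put $\rho_{1\nu}=z_1^Ty_\nu$, and continue with $y_\nu-\rho_{1\nu}z_1\in z_1^\perp$, which is $o(\rho_{1\nu})$.

We may assume that each $\rho_{j\nu}$ converges in $[0,\infty]$. At most one limit $\rho$ is finite and positive, and for this $j$ we put $v_0=\rho z_j$. The $z_j$ with limit $\infty$ become vectors $v_k$ with $k>0$, and those with limit $0$ become vectors $v_k$ with $k<0$, where $k$ decreases as $j$ increases. All other $v_k$ are zero. Now (a) and (b) follow from $\lambda(y_\nu)\sim\rho_{j\nu}\lambda(z_j)$, where $j$ is the first index with $\lambda(z_j)\ne0$.

## 3. Theorems

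Fix a system of height at most $h$, and let $|a|$ be the distance of the node $a$ from the root. Two conditions $Bw_b\in Q_i$ and $B'w_{b'}\in Q_i^+$ with the same letter form an *opposite pair*; $b=b'$ is allowed.

Let $J=\{-N,\dots,N\}$. We call the elements of $J^s$ words. A *shuffle* for $J^s\times J^{s'}$ is a linear ordering of the $s+s'$ positions which preserves the order within each of the two words. It orders $J^s\times J^{s'}$ lexicographically, the first position being the most significant. The *leading entry* of a nonzero real array $\varphi(e,e')$ is its nonzero entry of greatest index. We call $\varphi$ *lexicographically nonnegative* if it is zero, or if its leading entry is positive for every shuffle.

An *expansion of order $N$* of a vector $w\in E_\omega$ is a family of vectors $w_a(e)\in E_a$, $e\in J^{|a|}$, whose single member at the root is $w$, and which satisfies three conditions.

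**(E1)** $Bw_a(e)=0$ for every equation $Bw_a=0$ and every $e$.

**(E2)** For every child $c$ of $a$ and every $e\in J^{|a|}$,
$$G_cw_c(0,e)=F_cw_a(e),\qquad G_cw_c(k,e)=0\quad(k>0).$$

**(E3)** For every opposite pair the array $\varphi(e,e')=(Bw_b(e))^T(B'w_{b'}(e'))$ is lexicographically nonnegative.

No cones occur in this definition. One may think of $w_a(e)$ as the coefficient of $\tau_1^{e_1}\cdots\tau_s^{e_s}$ in an approximate solution, with one large parameter for each bar and the innermost bar first. Two approximations may proceed at unrelated speeds, which is why all shuffles appear.

**Theorem 1** (expansion theorem): *Let the system have $p$ opposite pairs. If $w\in X_\omega$ for some choice of closed cones, then $w$ has an expansion of order $N=2hp\binom{2h}{h}$.*

Proof: We first disregard the bound on $N$. Beginning at the leaves, define finite-dimensional spaces

$$V_a=E_a\times\prod_{c\text{ child of }a}V_c^{J_c},\qquad J_c=\{-\dim V_c,\dots,\dim V_c\}.$$

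An element of $V_a$ has components $w_b(e)\in E_b$ for all $b$ in the subtree of $a$. The word $e$ has one position for each node on the path from $b$ up to, but excluding, $a$, in this order.

For each $w\in X_a$ we fix an element $\mathcal E_a(w)\in V_a$, again beginning at the leaves. For each child $c$ choose $w^\nu\in X_c$ with $G_cw^\nu\to F_cw$. Apply viii) to the sequence $\mathcal E_c(w^\nu)$. This gives a subsequence, which we keep, and vectors $v_{c,k}\in V_c$, $k\in J_c$. Put $\mathcal E_a(w)=(w,(v_{c,k}))$.

By viii)(a), a homogeneous linear equation satisfied by all $\mathcal E_c(w^\nu)$ is satisfied by all $v_{c,k}$. By viii)(b), applied to the coordinates of $G_cw^\nu$, (E2) holds for the edge from $a$ to $c$. Hence, by induction, $\mathcal E_a(w)$ satisfies (E1) and (E2) on the subtree of $a$.

For (E3) fix an opposite pair at nodes $b,b'$. We prove a more general statement. Let $b,b'$ lie in the subtrees of $a,a'$, and let $w\in X_a$, $w'\in X_{a'}$. Then the array

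$$\varphi(e,e')=(Bw_b(e))^T(B'w'_{b'}(e')),$$

formed from $\mathcal E_a(w)$ and $\mathcal E_{a'}(w')$, is lexicographically nonnegative.

We use induction on the total number of positions. If there are none, the statement follows from $Bw\in Q_i$ and $B'w'\in Q_i^+$. Otherwise fix a shuffle. Its last position is the last position of one of the two words, say of $e=(\hat e,k)$; the other case is symmetric. This position belongs to a child $c$ of $a$. For $r=(\hat e,e')$ define a linear function on $V_c$ by

$$\lambda_r(v)=(Bv_b(\hat e))^T(B'w'_{b'}(e')).$$

The entries of $\varphi$ are the numbers $\lambda_r(v_{c,k})$. Suppose $\varphi\neq0$, and let $(r,k)$ be the index of the leading entry. By viii)(a), for large $\nu$ we have $\lambda_{r'}(\mathcal E_c(w^\nu))=0$ for all $r'>r$, while $\lambda_r(\mathcal E_c(w^\nu))$ has the sign of $\lambda_r(v_{c,k})$. The induction hypothesis for $w^\nu\in X_c$ and $w'\in X_{a'}$ shows that this sign is positive.

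Taking $a=a'=\omega$ and $w'=w$, and filling up with zero vectors, we obtain an expansion of some finite order.

Now, for each opposite pair with nonzero array and each shuffle, mark the integers which occur in the index of the leading entry. At most $N$ integers are marked. Mark $0$ as well, and discard all words which contain an unmarked integer. This preserves (E1) and (E2). It also preserves (E3), since all leading entries survive and zero arrays remain zero. Finally relabel the marked integers by a strictly increasing map into $J$ which fixes $0$, and fill up with zero vectors. ∎

For the converse we have to construct cones. The first lemma extracts from any non-polyhedral cone a substitute for the circular cone.

**Lemma 1:** *Let $\mathcal K$ be a stable class with a non-polyhedral member, and let $\theta>0$. There is a cone $\Gamma\in\mathcal K$, $\Gamma\subset\mathbb R^3_+$, such that*

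(a) *$\theta\alpha^2\le\beta\gamma$ for all $(\alpha,\beta,\gamma)\in\Gamma$;*

(b) *a point of $\Gamma$ remains in $\Gamma$ if $\beta$ or $\gamma$ is increased;*

(c) *for all $\alpha,\gamma>0$ there is a $\beta$ with $(\alpha,\beta,\gamma)\in\Gamma$.*

Proof: By ii) there are $C\in\mathcal K$, a linear $A$, and $v\in\overline{AC}\setminus AC$. Put

$$\Gamma_0=\{(\alpha,\beta,\gamma)\in\mathbb R^3_+\mid \|u\|_\infty\le\beta,\ \|Au-\alpha v\|_\infty\le\gamma\text{ for some }u\in C\},$$

$$\Gamma_1=\{(\alpha,\beta,\gamma)\mid 2\theta\alpha\alpha'\le\beta\gamma'+\gamma\beta'\ \ \forall(\alpha',\beta',\gamma')\in\Gamma_0\}.$$

The cone $\Gamma_0$ is closed, because $u$ is bounded by $\beta$. Hence $\Gamma_0\in\mathcal K$ by iii). The cone $\Gamma_1$ is an inverse image of $\Gamma_0^+$. So $\Gamma=\Gamma_0\cap\Gamma_1$ belongs to $\mathcal K$.

Taking the primed point equal to the unprimed one gives (a). Both cones satisfy (b), so it suffices to prove (c) for each of them. For $\Gamma_0$ it follows from $\alpha v\in\overline{AC}$. Suppose that $(\alpha,\nu,\gamma)\notin\Gamma_1$ for $\nu=1,2,\dots$. Then there are points $(1,\beta_\nu,\gamma_\nu)\in\Gamma_0$ with

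$$\nu\gamma_\nu+\gamma\beta_\nu<2\theta\alpha.$$

They have a limit point $(1,\beta,0)\in\Gamma_0$. This means $v\in AC$, a contradiction. ∎

Given $\Gamma$, let $M_s$ be the cone of all nonnegative vectors $m=(m_e)_{e\in J^s}$ such that

$$(m_e,m_f,m_g)\in\Gamma \tag{5}$$

whenever there is a position $j$ such that $e,f,g$ agree before $j$ and $f_j>e_j$. By iii), $M_s\in\mathcal K$. Note that $M_0=\mathbb R_+$. Let $M_s^>$ consist of those members of $M_s$ whose components are all positive.

The numbers $m_e$ will take the place of the monomials. Dominating negative terms by means of geometric-mean inequalities is a familiar device for polynomials (see [10]).

**Lemma 2:** (a) *For $m\in M_s^>$ and $0<\varepsilon<1$ there are numbers $\mu_k>0$, $k\in J$, with $\mu_0=1$ and $\mu_k\le\varepsilon$ for $k<0$, such that the vector $\tilde m_{(k,e)}=\mu_km_e$ lies in $M_{s+1}^>$. In particular every $M_s^>$ is nonvoid, and hence dense in $M_s$.*

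(b) *Let $\varphi$ be a lexicographically nonnegative array on $J^s\times J^{s'}$. Suppose that $\theta$ times any positive entry is at least the sum of the absolute values of the negative entries. Then*

$$\sum_{e,e'}\varphi(e,e')\,m_em'_{e'}\ge0\qquad\forall m\in M_s,\ m'\in M_{s'}.$$

Proof: (a) Start with $\mu_{-N}=1$. By Lemma 1(b),(c) we can choose successively $\mu_{k+1}\ge\mu_k/\varepsilon$ so large that

$$(\mu_km_e,\ \mu_{k+1}m_f,\ \mu_{-N}m_g)\in\Gamma\qquad\forall e,f,g\in J^s.$$

Since the $\mu_k$ increase, Lemma 1(b) gives all conditions (5) for $\tilde m$ with $j=1$. The triples with $j>1$ are positive multiples of triples (5) for $m$. Finally divide all $\mu_k$ by $\mu_0$.

(b) We may assume that $m,m'$ have positive components and that $\varphi$ has negative entries. Among the indices of these choose $(e,e')$ with $m_em'_{e'}$ maximal. Put

$$\sigma_j=\max\{m_e/m_g\mid g\text{ agrees with }e\text{ before position }j\}.$$

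Then $\sigma_1\ge\dots\ge\sigma_s\ge1$. Define $\sigma'_1\ge\dots\ge\sigma'_{s'}\ge1$ in the same way from $m'$ and $e'$. Merging the two sequences into one nonincreasing sequence defines a shuffle.

Let $(f,f')$ be the index of the leading entry for this shuffle. That entry is positive, so $(f,f')\ne(e,e')$. By symmetry we may assume that the first difference, in the order of the shuffle, occurs at position $j$ of the first word. Then $f$ agrees with $e$ before $j$, and $f_j>e_j$. Apply (5) and Lemma 1(a) with a word $g$ at which $\sigma_j$ is attained. This gives

$$m_f/m_e\ge\theta\sigma_j.$$

If $f'\ne e'$, the first position $j'$ at which these words differ comes later in the shuffle. Hence

$$m'_{e'}/m'_{f'}\le\sigma'_{j'}\le\sigma_j.$$

If $f'=e'$, this quotient is $1\le\sigma_j$. In both cases $m_fm'_{f'}\ge\theta\,m_em'_{e'}$. By the choice of $(e,e')$ and the assumption on $\theta$, the term with index $(f,f')$ compensates for all negative terms together. ∎

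**Theorem 2** (realization theorem): *Let $\mathcal K$ be a stable class with a non-polyhedral member. If $w$ has an expansion of any order, then $w\in X_\omega$ for some choice of the letters from $\mathcal K$.*

Proof: Choose $\theta$ so large that Lemma 2(b) applies to the finitely many arrays in (E3). Form $\Gamma$ and the cones $M_s$. Define linear transformations

$$W_am=\sum_{e\in J^{|a|}}m_e\,w_a(e).$$

Let $Q_i$ be the closure of the sum of the cones $BW_bM_{|b|}$, taken over all conditions $Bw_b\in Q_i$; an empty sum is $\{0\}$. By iii), $Q_i\in\mathcal K$. For an opposite pair, Lemma 2(b) gives

$$(BW_bm)^T(B'W_{b'}m')\ge0\qquad\forall m\in M_{|b|},\ m'\in M_{|b'|}.$$

Hence $B'W_{b'}M_{|b'|}\subset Q_i^+$ for every condition $B'w_{b'}\in Q_i^+$. Together with (E1), this shows that all vectors in $W_aM_{|a|}$ satisfy the conditions at $a$.

We now prove $W_aM_{|a|}^>\subset X_a$, beginning at the leaves. Let $m\in M^>_{|a|}$, let $c$ be a child of $a$, and take $\tilde m$ from Lemma 2(a). By induction $W_c\tilde m\in X_c$. By (E2),

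$$G_cW_c\tilde m=F_cW_am+\sum_{k<0}\mu_k\sum_e m_e\,G_cw_c(k,e).$$

The last sum tends to zero with $\varepsilon$. Therefore $F_cW_am\in\overline{G_cX_c}$ for every child $c$, and so $W_am\in X_a$. At the root, $m=1$ gives $w\in X_\omega$. ∎

**Theorem 3** (transfer theorem): *Let $\mathcal K$ be a stable class with a non-polyhedral member. A law holds in $\mathcal K$ if and only if it holds for all closed convex cones. More precisely, a vector which violates the law for some closed cones also violates it for some cones from $\mathcal K$, with the same spaces and the same linear transformations.*

Proof: Let $x\in S\setminus AT^+$ for some choice of closed cones, and take $w$ as in (4) for the system $\Sigma_x$. By Theorem 1, $w$ has an expansion. By Theorem 2, $w\in X_\omega$ for some choice from $\mathcal K$. For this choice (4) gives $x\in S\setminus AT^+$. ∎

## 4. Corollaries

**Corollary 1:** *Every stable class obeys exactly the same laws as one of the following three: the subspaces, the polyhedral cones, all closed convex cones. The three sets of laws are different.*

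Proof: By iii), a stable class without non-polyhedral members is one of the first two classes. Theorem 3 covers all others. The law $Q\subset-Q$ separates the first class from the second.

The law (2) holds for polyhedral cones by [1]. To refute it in general, use the system whose root has the unknown $t$, with $-t\in Q$ and $-t\in Q^+$. Its two children express that $t$ is approximated by $q-r$ and by $\kappa+\pi$, where $q\in Q$, $r\in P$, $\kappa\in Q^+$, $\pi\in P^+$. With the unit vectors $u_1,u_2,u_3$ of $\mathbb R^3$ put $t=-u_2$ and

$$q=\tau u_1,\qquad r=\tau u_1+u_2-\tau^{-1}u_3,$$

$$\kappa=\sigma u_3,\qquad \pi=-\sigma u_3-u_2+\sigma^{-1}u_1.$$

The coefficients of the powers of $\tau$ and $\sigma$ form an expansion of order $1$. Indeed (E2) is evident, and the only nonzero products belonging to opposite pairs are $t^Tt=1$ and

$$\pi^Tr=\tau/\sigma-1+\sigma/\tau.$$

The latter has leading coefficient $1$ for both shuffles. By Theorem 2, (2) fails for some closed cones in $\mathbb R^3$. ∎

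In particular, the closedness assumption of the key-theorem can be dropped throughout a stable class only if all members of the class are polyhedral.

In the next two corollaries $\mathcal K$ is a stable class with a non-polyhedral member.

**Corollary 2:** *Let $U$ be a closed expression and $A$ a linear transformation. If $AU$ is closed for all choices of the letters from $\mathcal K$, then it is closed for all choices of closed cones.*

Proof: Apply Theorem 3 to the law $\overline{AU}\subset AU$. ∎

**Corollary 3:** *Let $U,V$ be finite sums of closed expressions in the same space. If the system*

$$x\in U,\qquad x\in V^o \tag{6}$$

*is solvable for all choices of the letters from $\mathcal K$, then it is solvable for all choices of closed cones.*

Proof: We have $V^o\ne\emptyset$ if and only if $V^+\cap V^-=\{0\}$. In that case the theorem of the alternative [1, Theorem 1] says that (6) is solvable if and only if $U^-\cap V^+=\{0\}$. Since $U^+$ and $V^+$ can be written as closed expressions, both equations are laws. ∎

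The key-theorem concerns a system of the form (6), with $U=(P\cap Q)+(P^-\cap Q^+)$ and $V=Q+Q^+$.

Note: For $\mathcal K$ one may take the smallest stable class containing any given non-polyhedral closed cone. One may also take the closed semialgebraic cones, or the closed cones $A(L\cap C)$, where $L$ is a subspace and $C$ is a product of second-order cones and half-lines. To see that the last class contains polars, replace $C$ by its smallest face $C'$ containing $L\cap C$. Then $L$ meets the relative interior of $C'$, so $(L\cap C)^+=L^\perp+C'^+$, and $C'^+$ is a product of second-order cones and polyhedral cones.

## 5. The decision problem: an application

We now consider laws which, like (2), make sense in every dimension. A *dimension-free law* is a law in which all spaces are powers $E^k$ of one unspecified space $E=\mathbb R^d$, and all linear transformations are block matrices. Each block is a rational multiple of the identity, of a *matrix letter* $A_j$, or of $A_j^T$.

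The law is *valid in dimension $d$* if it holds for all closed cones and all $d\times d$ matrices $A_j$. It is *valid* if this is so for every $d$. Its *length* $\ell$ is the number of symbols when it is written out in full. Here numbers are written in binary, repeated subexpressions are counted each time, and an initial expression in $E^k$ counts as $k$ symbols.

By *semidefinite feasibility* we mean the following problem: given rational symmetric matrices $C_j$ and rational numbers $\beta_j$, decide exactly whether some positive semidefinite $Y$ satisfies $\operatorname{tr}C_jY\ge\beta_j$ for all $j$.

**Theorem 4:** *Consider dimension-free laws of length $\ell$ in which the number of nested bars is less than $h$, where $h\ge1$.*

1) *Validity in a given dimension is decidable.*

2) *A law which is not valid fails in some dimension $d\le 8^{h^2}\ell^{\,2h+2}$. Hence one algorithm decides the validity of all dimension-free laws.*

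3) *For fixed $h$ and laws without matrix letters, deciding validity is polynomial-time Turing equivalent to semidefinite feasibility.*

Proof: The system $\Sigma_x$ has height at most $h$ and at most $\ell^2/4$ opposite pairs. Apart from the subvector $z=(0,-1)$, its unknowns comprise at most $\ell^2$ vectors of $E$. The order $N$ in Theorem 1 therefore satisfies

$$2N+1\le h4^h\ell^2+1\le8^h\ell^2.$$

An expansion of this order consists of at most

$$D=\ell^2(8^h\ell^2)^h=8^{h^2}\ell^{\,2h+2}$$

vectors of $E$, among them the components of $x$. On the edge which joins the systems of $S$ and $T$, condition (E2) reads

$$\eta(k)=A^Ty(k)\quad(k\ge0),\qquad x^Ty(k)=0\quad(k>0),\qquad x^Ty(0)=-1. \tag{7}$$

By (4) and Theorems 1 and 2, the law fails in dimension $d$ if and only if there are vectors in $\mathbb R^d$ and matrices $A_j$ which satisfy (E1)–(E3), including (7).

1) For given $d$ this is an existential sentence about finitely many real numbers, with rational coefficients. It can be decided by Tarski's method [11].

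2) Given such vectors and matrices, let $E'$ be the span of the vectors and $\Pi$ the orthogonal projection onto $E'$. Then $1\le\dim E'\le D$. Replace $A_j$ by $\Pi A_j|_{E'}$, whose adjoint is $\Pi A_j^T|_{E'}$. Applying $\Pi$ to the vector equations shows that they remain true. All inner products of the vectors are unchanged. So the law fails in $E'$. To decide validity it now suffices to apply 1) for $d\le D$.

3) Without matrix letters all conditions can be stated in terms of the Gram matrix $Y$ of the vectors $u_j$ of the expansion. An equation $\sum\rho_ju_j=0$ becomes $Y\rho=0$. For each opposite pair and each shuffle, (E3) gives a list of linear forms in $Y$ whose first nonzero value, if there is one, must be positive.

Let $\mathcal G$ be the cone of positive semidefinite matrices which satisfy all these conditions except the last equation of (7). Let $\psi(Y)$ be the linear form $x^Ty(0)$. By homogeneity, the law fails in some dimension if and only if $\psi$ is negative somewhere on $\mathcal G$.

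We compute $\overline{\mathcal G}$ in the manner of facial reduction [12]. Put a pointer at the beginning of each list. Let $\mathcal F$ be the cone of positive semidefinite matrices which satisfy the homogeneous equations, annihilate all forms before the pointers, and make the forms at the pointers nonnegative. Then $\mathcal G\subset\mathcal F$.

Whether a form vanishes on all of $\mathcal F$, given that it is nonnegative there, is one question of semidefinite feasibility. If a form at a pointer does so, advance that pointer and update $\mathcal F$; a pointer may pass the end of its list. The inclusion $\mathcal G\subset\mathcal F$ is preserved.

When no pointer can be advanced, a sum of suitable members of $\mathcal F$ gives $Y^*\in\mathcal F$ at which all forms at the pointers are positive. Then $Y+\varepsilon Y^*\in\mathcal G$ for all $Y\in\mathcal F$ and $\varepsilon>0$. Hence $\mathcal F=\overline{\mathcal G}$. One last question, whether $\psi(Y)\le-1$ for some $Y\in\mathcal F$, decides the law. For fixed $h$ the number and the size of the questions are polynomial in $\ell$.

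Conversely, let an instance $C_j,\beta_j$ with $n\times n$ matrices be given. Let $B_j=\operatorname{diag}(-\beta_j,C_j)$ act blockwise on $E^{n+1}$. With one letter $Q$ in $E^{n+1}$, let $S$ be the projection of

$$U=Q\cap\bigcap_jB_j^{-1}Q^+$$

onto the first factor $E$. Every $u=(u_0,\dots,u_n)\in U$ satisfies $u^TB_ju\ge0$. If $u_0\ne0$, the Gram matrix of $u_1,\dots,u_n$, divided by $\|u_0\|^2$, therefore solves the instance.

If, on the other hand, $Y$ solves the instance, choose $u_1,\dots,u_n$ with Gram matrix $Y$ and a unit vector $u_0$. Let $Q$ be the ray through $u$. Then $u\in U$. Thus the law $S=\{0\}$, which has no bars, is valid exactly when the instance is infeasible. ∎

For dimension-free expressions we can therefore decide whether the image $AU$ of Corollary 2 is always closed, and whether the system (6) of Corollary 3 is always solvable.

Note: The two sides of the theorem of the alternative behave differently here. No algorithm decides, for a dimension-free closed expression $U$, whether the system

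$$\xi\in U,\qquad \xi\ne0$$

is solvable for all $d\ge1$ and all closed cones. Indeed, it is undecidable whether a term in sum, intersection and orthogonal complement takes the value $E$ for some subspaces of some nonzero Euclidean space $E$ ([13]; see also [14, Section 1]). It suffices to substitute $Q_i\cap(-Q_i)$ for the subspaces and to let $U$ be the orthogonal complement of the term.
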